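# The exact range of signed-rank efficiency in symmetric independent component models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tests on the mixing matrix of an independent component model with symmetric sources. Signed-rank tests are valid in this model without moment assumptions, and they are known to be semiparametrically efficient under finite variances. We determine exactly when they are efficient. For positive densities with finite Fisher information, the best signed-rank test is asymptotically as powerful as the best similar test, against all alternatives approaching the null, if and only if each source either belongs to the domain of attraction of the normal law or has a slowly varying tail. Efficiency thus holds for Student sources with two degrees of freedom, fails for Cauchy sources, and holds again for logarithmic tails. In the intermediate range, we derive Poisson-type limit experiments and show that the loss of power can be almost total. We bound the loss under log-concavity, obtain a relative efficiency in closed form, and construct an exact test that recovers the lost power without knowledge of the densities.

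## 1. Introduction

In the symmetric *independent component* (IC) model, one observes $n$ independent copies of
$$X=LZ+\mu, \tag{1.1}$$
where $L$ is an invertible $p\times p$ matrix, $p\ge2$, and the sources $Z_1,\dots,Z_p$ are independent, with unspecified symmetric densities. For fixed $(\mu,L)$, the model is invariant under odd increasing transformations of the sources. The marginal signed ranks of the residuals form a maximal invariant.

Ilmonen and Paindaveine [9] showed that reducing the data to these signed ranks costs nothing asymptotically: suitable signed-rank tests on $L$ are semiparametrically efficient. Their argument uses the general theorem of Hallin and Werker [8]. That theorem requires local asymptotic normality (LAN), which is obtained in [9] under finite variances. The invariance structure and the validity of the tests, however, involve no moments at all, and heavy tails are a standard reason for using ranks. It is therefore natural to ask: *for which tails are signed ranks efficient?*

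The answer is not monotone in the tail weight. Signed ranks are efficient if and only if every source is of one of two types:

- **(N)** it belongs to the domain of attraction of the normal law;
- **(S)** its tail function is slowly varying.

The reason is that a small change in $L$ adds a small multiple of one source to another. Ranks reveal which observations receive the largest shifts, but not how large these shifts are. Under (N), the ordered shifts are asymptotically deterministic. Under (S), each shift is either negligible or so large that its size does not matter. In every other case, random shifts of order one occur, and we show that no single test can be optimal for all their values.

To our knowledge, existing efficiency results for IC models all assume finite variances. This applies to the density-based estimators of Chen and Bickel [2], to the rank methods of Hallin and Mehta [7], and to the recent analysis of normal-score contrasts in [11]. Work on heavy-tailed sources, such as [1, 5], does not address optimal power.

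Outside IC models, the closest work we know is that of Janssen and Mason [10], who study rank tests in nonregular location families with non-Gaussian limit experiments. Our densities, in contrast, are smooth. Invariance arguments were extended to unit root experiments in [16]. Poisson-type limits like those below appear in M-estimation for infinite-variance autoregressions [4]. Finally, (N) and (S) are the classical cases in which the largest term of a sum of squares is negligible or dominant; see [3] for the latter.

Section 2 introduces the power envelopes and the scale of local alternatives. Section 3 states the characterization. Section 4 studies the loss incurred by signed ranks and shows how to recover it. Auxiliary results are collected in Appendix A, and proofs in Appendix B.

## 2. The model, power envelopes and local alternatives

### 2.1. The model

Let $\mathcal F$ be the collection of densities $g=\prod_r g_r$ with symmetric marginals, at most one of which is Gaussian. Let $\mathcal G\subset\mathcal F$ consist of those for which each $g_r$ is positive and absolutely continuous, with
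$$\mathcal I_r:=\int\varphi_r^2g_r<\infty,\qquad \mathcal J_r:=\int z^2\varphi_r^2(z)g_r(z)\,dz<\infty,\qquad \varphi_r:=-g_r'/g_r .$$
These are the ULAN conditions of [9], with positivity added and finite variances dropped. Each such $g_r$ is bounded and vanishes at $\pm\infty$. Tails are described through
$$\bar G_s(x):=\mathrm P[|Z_s|>x],\qquad m_s(x):=\mathrm E\min(Z_s^2/x^2,1).$$
Type (N) means that $\bar G_s(x)=o(m_s(x))$ as $x\to\infty$. Type (S) means that $\bar G_s(2x)/\bar G_s(x)\to1$.

We test $\mathcal H_0:L=L_0$, with $g\in\mathcal F$ unspecified, at a fixed level $\alpha\in(0,1)$. The location $\mu$ is specified throughout, since this is the setting in which signed ranks are invariant. We may then assume that $L_0=I_p$ and $\mu=0$. Up to the scaling of its columns, any matrix close to $I_p$ has unit diagonal, so we write alternatives as
$$X_i=(I_p+H)Z_i,\qquad i=1,\dots,n,$$
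where $H=H_n$ has zero diagonal and the $Z_i=(Z_{i1},\dots,Z_{ip})'$ are i.i.d. with a fixed density $g\in\mathcal G$. Denote the law of the sample by $\mathrm Q_n$, and by $\mathrm P_n$ when $H=0$.

### 2.2. Invariance and similarity

Let $S_{ir}$ be the sign of $X_{ir}$, and $R^+_{ir}$ the rank of $|X_{ir}|$ among $|X_{1r}|,\dots,|X_{nr}|$. These signed ranks generate a $\sigma$-field $\mathcal R$. The $p$ vectors of ordered absolute values generate a $\sigma$-field $\mathcal O$. Under the null, $\mathcal R$ is distribution-free and independent of $\mathcal O$.

A possibly randomized test $\phi$ is *similar* if it has size $\alpha$ under every null density in $\mathcal F$. Unbiased tests are similar. By completeness of order statistics ([13], Section 4.3), similarity is equivalent to $\mathrm E_{\mathrm P_n}[\phi\mid\mathcal O]=\alpha$.

We compare three envelopes, each defined as a maximal power against $\mathrm Q_n$:

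- the *parametric* envelope $\beta_n$, over tests of size $\alpha$ under $\mathrm P_n$;
- the *semiparametric* envelope $\beta_n^*$, over similar tests;
- the *signed-rank* envelope $\underline\beta_n$, over $\mathcal R$-measurable tests of size $\alpha$.

Clearly $\underline\beta_n\le\beta_n^*\le\beta_n$. The tests may depend on $g$, $H$ and $n$ in any way. A gap between $\underline\beta_n$ and $\beta_n^*$ therefore cannot be closed by a better choice of scores.

### 2.3. Local alternatives

With the convention $m_s(\infty)=0$, put
$$h_s:=\max_r|H_{rs}|,\qquad \lambda_n:=n\sum_{s=1}^p m_s(1/h_s).$$
We call an alternative *elementary* if $H$ has a single nonzero entry $H_{rs}=h>0$. In that case, let $t=(t_1\ge\dots\ge t_n)$ collect the ordered values $h|X_{is}|$. Let $Y_k:=S_{is}X_{ir}$, where $i$ is the observation that gives $t_k$. Under $\mathrm P_n$, the $Y_k$ are i.i.d. with density $g_r$ and are independent of $t$. Moreover,
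$$\Lambda_n:=\frac{d\mathrm Q_n}{d\mathrm P_n}=\prod_{k=1}^n\frac{g_r(Y_k-t_k)}{g_r(Y_k)} . \tag{2.1}$$

The following result shows that signed ranks detect these alternatives at the optimal rate, whatever the tails.

**Proposition 2.1.** *Fix $g\in\mathcal G$ and consider elementary alternatives. (i) If $\lambda_n\to0$, then $\beta_n\to\alpha$. (ii) If $\lambda_n\to\infty$, then $\underline\beta_n\to1$.*

For a Student source with $\nu$ degrees of freedom, the critical size of $h$ is thus $n^{-1/2}$ if $\nu>2$, $(n\log n)^{-1/2}$ if $\nu=2$, and $n^{-1/\nu}$ if $\nu<2$.

## 3. Efficiency of signed-rank tests

Our main result is the following.

**Theorem 3.1.** *Fix $g\in\mathcal G$ and $\alpha\in(0,1)$.*

*(i) We have $\beta_n^*-\underline\beta_n\to0$ for every sequence $H_n\to0$ if and only if each source is of type (N) or (S).*

*(ii) We have $\beta_n-\beta_n^*\to0$ for every sequence $H_n\to0$ if and only if each source is of type (N).*

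The two types may coexist in (i). For Student sources, signed ranks are efficient exactly when all degrees of freedom are at least two. An example of type (S) in $\mathcal G$ is the hyperbolic sine of a Cauchy variable. For such a source, not knowing $g$ has a cost, but restricting to signed ranks has no further cost.

When signed ranks are efficient, the envelope is explicit. Write $z_\alpha:=\Phi^{-1}(1-\alpha)$ and $\sigma_{ns}^2:=\mathrm E[Z_s^2;\,h_s|Z_s|\le1]$. With the convention $0\cdot\infty=0$, let
$$\pi_n:=\prod_s\big(1-\bar G_s(1/h_s)\big)^n,\qquad v_n:=n\sum_{r\ne s}\big(\mathcal I_r\sigma_{ns}^2H_{rs}^2+H_{rs}H_{sr}\big).$$

**Theorem 3.2.** *Fix $g\in\mathcal G$ with each source of type (N) or (S), and let $H_n\to0$. Then both $\underline\beta_n$ and $\beta_n^*$ equal*
$$1-\pi_n\,\Phi(z_\alpha-\sqrt{v_n})+o(1). \tag{3.1}$$
*If all sources are of type (N), so does $\beta_n$.*

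For bounded $\lambda_n$, the signed-rank tests constructed in the proof reject in two situations. The first is that some observation has extreme ranks in two coordinates, which takes care of the sources of type (S). The second is a large value of
$$\underline\Delta_n:=\sum_{s\text{ of type (N)}}\ \sum_{r\ne s}H_{rs}\sum_{i=1}^nS_{ir}S_{is}\,a_r(R^+_{ir})\,\bar G_s^{-1}\Big(1-\frac{R^+_{is}}{n+1}\Big),$$
where $a_r(k):=\mathrm E_{\mathrm P_n}[\varphi_r(|X_{1r}|)\mid R^+_{1r}=k]$. Up to normalization and the use of exact scores $a_r$, the inner sums are the statistics of [9]. They therefore remain efficient throughout (N), even when the score function $\bar G_s^{-1}$ is not square integrable.

## 4. The cost of invariance

This section is restricted to elementary alternatives, which suffice for the necessity parts of Theorem 3.1.

### 4.1. Limit experiments

Let $q_n(u):=h\bar G_s^{-1}(u/n)$ for $0<u<n$, and $q_n(u):=0$ for $u\ge n$. Then $\lambda_n=\int_0^\infty\min(q_n^2,1)$. If $\lambda_n$ is bounded, Helly's theorem and Fatou's lemma give a subsequence along which
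$$q_n\to q\ \text{ a.e.},\qquad \lambda_n\to\sigma^2+\int_0^\infty\min(q^2,1)<\infty, \tag{4.1}$$
for some $\sigma\ge0$ and some nonincreasing $q:(0,\infty)\to[0,\infty]$.

Let $\xi_1<\xi_2<\cdots$ be the points of a unit-rate Poisson process, and put $T=(T_k):=(q(\xi_k))$. Independently of $T$, let $Y=(Y_0,Y_1,\dots)$ have independent entries, with $Y_0$ standard normal and the others of density $g_r$. Define
$$\Lambda:=\exp\Big(\sigma\sqrt{\mathcal I_r}\,Y_0-\tfrac12\sigma^2\mathcal I_r\Big)\prod_{k\ge1}\frac{g_r(Y_k-T_k)}{g_r(Y_k)} .$$
If $T_1=\infty$, then $\Lambda=0$. Otherwise $\sum_k T_k^2<\infty$ almost surely. Since $\|\sqrt{g_r(\cdot-x)}-\sqrt{g_r}\|_2^2\le\mathcal I_rx^2/4$, Kakutani's theorem then gives $\Lambda>0$ and $\mathrm E[\Lambda\mid T]=1$.

For an integrable $V\ge0$, define $b(V)$, $b^*(V)$ and $\underline b(V)$ as the minimum of $\mathrm E[(1-\phi)V]$ over tests $\phi$ satisfying, respectively,
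$$\mathrm E\phi\le\alpha;\qquad \mathrm E[\phi\mid\mathcal O]\le\alpha;\qquad \mathrm E\phi\le\alpha\text{ and }\phi\text{ is }\mathcal R\text{-measurable}.$$
Under $\mathrm P_n$, their values at $\Lambda_n$ are $1-\beta_n$, $1-\beta_n^*$ and $1-\underline\beta_n$. In the limit experiment, we take $\mathcal O$ to be generated by $T$ and $\mathcal R$ by $Y$.

**Theorem 4.1.** *Fix $g\in\mathcal G$, and let (4.1) hold along a sequence of sample sizes.*

*(i) Along this sequence, $\beta_n\to1-b(\Lambda)$, $\beta_n^*\to1-b^*(\Lambda)$ and $\underline\beta_n\to1-\underline b(\Lambda)$.*

*(ii) If $0<q<\infty$ on a set of positive measure, then $b^*(\Lambda)<\underline b(\Lambda)$.*

*(iii) If $q>0$ on a set of positive measure, then $b(\Lambda)<b^*(\Lambda)$.*

In the limit, similar tests thus condition on the Poisson process $T$, whereas signed-rank tests do not observe it.

### 4.2. The size of the loss

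**Theorem 4.2.** *(i) For every $\varepsilon>0$, there are $g\in\mathcal G$ and elementary alternatives $H_n\to0$ such that, for infinitely many $n$,*
$$\beta_n^*>1-\varepsilon\qquad\text{and}\qquad\underline\beta_n<\alpha+\varepsilon .$$

*(ii) Fix $c>1$ and $g\in\mathcal G$ with $g_r$ log-concave. For any elementary alternatives $H_n\to0$ whose nonzero entry is in position $(r,s)$,*
$$\liminf_{n\to\infty}\big[\underline\beta_{\lfloor cn\rfloor}(H_n)-\beta_n^*(H_n)\big]\ge-\frac{1-\alpha}{c}.$$

The bound in (ii) holds for all tails of $g_s$.

Suppose now that $\bar G_s$ is regularly varying with index $-\gamma$, $0<\gamma<2$, and that $n\bar G_s(1/h)\to\tau^\gamma>0$. By Karamata's theorem, (4.1) holds along the whole sequence, with $q(u)=\tau u^{-1/\gamma}$ and $\sigma=0$. The limiting envelopes then satisfy $\underline\beta(\tau)<\beta^*(\tau)$ for every $\tau>0$ and every $\alpha$.

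Multiplying the sample size by $c$ multiplies $\tau$ by $c^{1/\gamma}$. When the envelopes have finite slopes at zero, the ratio of sample sizes giving equal slopes is therefore $e(\gamma):=(\underline\beta'(0)/\beta^{*\prime}(0))^\gamma$.

**Proposition 4.1.** *If $g_r$ is Gaussian and $1<\gamma<2$, then, for every $\alpha$,*
$$e(\gamma)=\frac1{\Gamma(1-\gamma/2)}\left(\frac{\pi\,\Gamma(2/\gamma-1)}{\Gamma(1/\gamma)^2}\right)^{\gamma/2}.$$

This local relative efficiency tends to one at both ends of the interval. It is about $0.915$, $0.865$ and $0.861$ for $\gamma=1.25$, $1.5$ and $1.75$.

### 4.3. An adaptive test

The semiparametric envelope can be reached without knowing $g$. Since (2.1) does not involve $g_s$, only $g_r$ has to be estimated. Let
$$\hat g(y):=\tfrac12n^{-2/3}\,\#\{k:|Y_k-y|\le n^{-1/3}\}.$$
There exist odd score estimators $\hat\varphi$, computed from an i.i.d. sample, such that $\int(\hat\varphi-\varphi_r)^2g_r\to0$ in probability for every symmetric $g_r$ with finite Fisher information ([15], Section 25.8.1). Put $\hat a_k:=\hat\varphi(Y_k)$, where $\hat\varphi$ is computed from the $Y_j$ with $j-k$ odd. With $\epsilon_n:=n^{-1/7}$, define
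$$W_n:=\sum_{k\le\log n}\log\frac{\hat g(Y_k-t_k)+\epsilon_n}{\hat g(Y_k)+\epsilon_n}+\sum_{k>\log n}t_k\hat a_k .$$
Let $\hat\phi_n$ reject for large $W_n$, with conditional size $\alpha$ given $\mathcal O$. Its critical value is obtained from sign changes and permutations within coordinates. The test depends on the target alternative $h$, but not on $g$.

**Theorem 4.3.** *The test $\hat\phi_n$ is similar. If $g\in\mathcal G$, $\lambda_n=O(1)$ and $t_1=O_{\mathrm P}(1)$, its power is $\beta_n^*+o(1)$.*

These conditions cover all the regularly varying cases above.

## Appendix A: Auxiliary results

We use three classical facts; see [6, 12].

**(F1)** Let $f_n,\tilde f_n$ be densities, and let $k_n$ satisfy $\int k_nf_n=0$, $\int k_n^2f_n\to v$ and $\int_{|k_n|>\varepsilon\sqrt n}k_n^2f_n\to0$ for all $\varepsilon>0$. Suppose that
$$\big\|\sqrt n\big(\tilde f_n^{1/2}-f_n^{1/2}\big)-\tfrac12k_nf_n^{1/2}\big\|_2\to0.$$
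Then, for $n$ observations from $f_n$, the log-likelihood ratio is $n^{-1/2}\sum_ik_n(X_i)-v/2+o_{\mathrm P}(1)$ and is asymptotically $\mathcal N(-v/2,v)$.

**(F2)** If the $Y_k$ are i.i.d. with density $g_r$, $\max_k|x_{nk}|\to0$ and $\sum_kx_{nk}^2=O(1)$, then
$$\sum_k\log\frac{g_r(Y_k-x_{nk})}{g_r(Y_k)}=\sum_kx_{nk}\varphi_r(Y_k)-\frac{\mathcal I_r}2\sum_kx_{nk}^2+o_{\mathrm P}(1).$$

**(F3)** Under $\mathrm P_n$, $\varphi_r(|X_{1r}|)-a_r(R_{1r}^+)\to0$ in $L^2$. Since the signs are independent, it follows that $\sum_kx_{nk}(\varphi_r(Y_k)-\mathrm E[\varphi_r(Y_k)\mid\mathcal R])\to0$ in $L^2$ for all constants with $\sum_kx_{nk}^2=O(1)$.

The first lemma explains where the two types come from.

**Lemma A.1.** *We have $\bar G_s(x)-\bar G_s(2x)=o(m_s(x))$ as $x\to\infty$ if and only if the source is of type (N) or (S). Under (S), $m_s\sim\bar G_s$.*

*Proof.* Sufficiency is immediate. The last claim is Karamata's theorem, since $m_s(x)=x^{-2}\int_0^x2y\bar G_s(y)\,dy$.

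For necessity, let $\theta:=\bar G_s/m_s\in(0,1)$. The hypothesis gives
$$m_s(2x)=\bar G_s(x)+\tfrac14\big(m_s(x)-\bar G_s(x)\big)+o(m_s(x)).$$
Hence, with $F(\theta):=4\theta/(1+3\theta)$,
$$\theta(2x)=F(\theta(x))+o(1),\qquad \inf_{x\le y\le2x}\theta(y)\ge\theta(x)-o(1).$$
If (N) fails, take $0<\eta<\min(1/2,\limsup\theta)$ and a large $x$ with $\theta(x)\ge\eta$. The map $F$ is increasing, and $F(\theta)-\theta$ is bounded away from zero on $[\eta,1-\eta]$. Therefore $\theta(2^kx)$ eventually exceeds $1-\eta$ and stays above it. Thus $\theta\to1$, and the hypothesis becomes (S). ∎

The second lemma shows that the small shifts are always nearly deterministic. Put $w_k:=h\bar G_s^{-1}(k/(n+1))$ and $\lambda:=nm_s(1/h)$. Minima of vectors are taken entrywise.

**Lemma A.2.** *We have $|\,\|w\wedge1\|^2-\lambda|\le1$ and, for $0<\delta\le1$,*
$$\mathrm E\|t\wedge\delta-w\wedge\delta\|^2\le\delta\sqrt\lambda+\delta^2 .$$

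*Proof.* Let $N_t(x)$ and $N_w(x)$ count the entries of $t$ and $w$ above $x$, and put $N(x):=n\bar G_s(x/h)$. Then $|N_w-N|\le1$, $\mathrm E|N_t-N|\le\sqrt N$ and $\int_0^12xN(x)\,dx=\lambda$. The first claim follows. As both vectors are ordered,
$$\|t\wedge\delta-w\wedge\delta\|^2\le\sum_k\big|(t_k\wedge\delta)^2-(w_k\wedge\delta)^2\big|=\int_0^\delta2x|N_t(x)-N_w(x)|\,dx.$$
Take expectations and apply the Cauchy–Schwarz inequality. ∎

The third lemma shows that ranks detect very large shifts.

**Lemma A.3.** *Let $\lambda_n=O(1)$ and $\varepsilon>0$. There are $M$ and events $C_n\in\mathcal R$ such that, for large $n$,*
$$\mathrm P_n[C_n]\le\varepsilon,\qquad \mathrm Q_n\big[C_n^c,\ \max_{i,s}h_s|Z_{is}|>M\big]\le\varepsilon .$$

*Proof.* Note that $H\to0$. Say that observation $i$ is *marked by $s$* if $h_s|Z_{is}|>1$. The expected number of marks is at most $\lambda_n$, and the sources are independent. Hence there are constants $K\in\mathbb N$ and $A$ such that the following holds with probability at least $1-\varepsilon/2$: at most $K$ observations are marked, and $|Z_{il}|\le A$ whenever $i$ is marked by some $s\ne l$.

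Put $\eta:=\varepsilon/(2p^2K)$ and
$$C_n:=\{R^+_{is}>n-K\text{ and }R^+_{ir}>(1-\eta)n\text{ for some }i\text{ and some }r\ne s\}.$$
Then $\mathrm P_n[C_n]\le p^2K(\eta+1/n)\le\varepsilon$ for large $n$.

On the event described above, suppose that $h_s|Z_{is}|>M\ge2$, and choose $r$ with $|H_{rs}|=h_s$. For large $n$, we have $|X_{is}|\ge M/h_s-1$, whereas $|X_{js}|\le1/h_s+p$ for unmarked $j$. Hence $R^+_{is}>n-K$. Also $|X_{ir}|\ge M-A-1$. The empirical law of the $|X_{jr}|$ converges in probability to the law of $|Z_r|$. For $M$ large enough, we thus get $R^+_{ir}>(1-\eta)n$ outside an event of vanishing probability. ∎

## Appendix B: Proofs

### B.1. Proof of Proposition 2.1

(i) The squared Hellinger distance between $\mathrm P_n$ and $\mathrm Q_n$ is at most $n\mathrm E\min(\mathcal I_rh^2Z_s^2/4,2)=O(\lambda_n)$.

(ii) The signed-rank statistic $\sum_k(w_k\wedge1)\operatorname{sign}(Y_k)/\|w\wedge1\|$ has null mean zero and variance one. Under $\mathrm Q_n$, given $t$, its variance is at most one. Since $\mathrm P[|Z_r|<x]\ge c\min(x,1)$ for some $c>0$, its conditional mean is at least $c(\|w\wedge1\|-\|t\wedge1-w\wedge1\|)$. By Lemma A.2, this tends to infinity in probability. ∎

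### B.2. Proof of Theorem 3.2

It suffices to argue along subsequences. Assume first that $\lambda_n$ is bounded, so that $\|H\|=O(n^{-1/2})$. We may assume that $\pi_n\to\pi_0>0$ and $v_n\to v$.

*Step 1: removing the large shifts.* We have $m_s(ax)\le a^{-2}m_s(x)$ for $a\le1$. By Lemma A.1, there is therefore a sequence $\delta_n\to0$, with $\delta_n\ge n^{-1/4}$, such that
$$n\mathrm P[\delta_n<h_s|Z_s|\le1/\delta_n]\to0\quad\text{for all }s. \tag{B.1}$$
For $s$ of type (N), it follows that $n\mathrm P[h_s|Z_s|>\delta_n]\to0$. The event $B_n:=\{\max_{i,s}h_s|Z_{is}|\le\delta_n\}$ has probability tending to $\pi_0$.

Let $\chi$ be an even Lipschitz function with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Put
$$\psi_{ns}(z):=c_{ns}\sqrt{g_s(z)}\,\chi(h_sz/\delta_n),\qquad \psi_n(y):=\prod_s\psi_{ns}(y_s),$$
where $c_{ns}\to1$ makes $\psi_{ns}^2$ a density. Let $\tilde{\mathrm P}_n$ and $\tilde{\mathrm Q}_n$ be the null and alternative laws with source density $\psi_n^2\in\mathcal F$. By (B.1), they are within $o(1)$ in total variation of $\mathrm P_n[\,\cdot\mid B_n]$ and $\mathrm Q_n[\,\cdot\mid B_n]$.

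*Step 2: LAN.* Since $h_s/\delta_n\to0$, we have $\psi_{ns}\to\sqrt{g_s}$ in the Sobolev space $W^{1,2}$. Since $\mathcal J_s<\infty$, the norms $\|z\psi_{ns}'\|_2$ are bounded. The functions $u_{rs}(z):=\sqrt nH_{rs}z\psi_{ns}(z)$ are therefore bounded in $W^{1,2}$. Define
$$F_n(y):=-\sqrt n\,\nabla\psi_n(y)'Hy=-\sum_{r\ne s}\psi_{nr}'(y_r)\,u_{rs}(y_s)\prod_{l\ne r,s}\psi_{nl}(y_l).$$

Let $A_a:=I_p+aH$ for $a\in[0,1]$. If $F\in W^{1,2}(\mathbb R^p)$ and $|Hy|\le d$ on the support of $F$, then
$$F(A_a^{-1}x)-F(x)=-\int_0^a\big[\nabla F(y)'A_u^{-1}Hy\big]_{y=A_u^{-1}x}\,du. \tag{B.2}$$
For large $n$, this has $L^2$ norm at most $2d\|\nabla F\|_2$.

In each term of $F_n$, replace the factors other than $u_{rs}$ by fixed smooth compactly supported functions. The $L^2$ error can be made arbitrarily small for large $n$. The resulting function is bounded in $W^{1,2}$, and $|Hy|=O(\delta_n)$ on its support. Hence $\sup_a\|F_n\circ A_a^{-1}-F_n\|_2\to0$.

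Now apply (B.2) to $\psi_n$. As $|Hy|=O(\delta_n)$ on its support, $A_u^{-1}-I_p=O(n^{-1/2})$ and $\det A_1=1+O(1/n)$, we obtain
$$\sqrt n\big((\det A_1)^{-1/2}\psi_n\circ A_1^{-1}-\psi_n\big)=F_n+o_{L^2}(1)=\tfrac12k_n\psi_n+o_{L^2}(1),$$
where $k_n(y):=\sqrt n\sum_{r\ne s}H_{rs}\varphi_r(y_r)y_s$. The last equality holds because the terms involving $\chi'$ have norm $O(\|H\|/\delta_n)$.

Under the density $\psi_n^2$, the function $k_n$ is centered by symmetry. Its variance is $v_n+o(1)$, by (B.1) and $\mathrm E[Z_r\varphi_r(Z_r)]=1$. The Lindeberg condition holds because $|H_{rs}y_s|\le2\delta_n$, the coordinates are independent and $\varphi_r\in L^2(g_r)$. By (F1), under $\tilde{\mathrm P}_n$,
$$\log\frac{d\tilde{\mathrm Q}_n}{d\tilde{\mathrm P}_n}=\Delta_n-\frac v2+o_{\mathrm P}(1),\qquad \Delta_n:=\sum_{r\ne s}H_{rs}\sum_i\varphi_r(X_{ir})X_{is}\ \xrightarrow{\mathcal L}\ \mathcal N(0,v).$$

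*Step 3: passing to signed ranks.* If $s$ is of type (S), then $nh_s^2\sigma_{ns}^2\to0$ by Lemma A.1. The corresponding terms of $\Delta_n$ are thus negligible under $\tilde{\mathrm P}_n$.

If $s$ is of type (N), use the notation of Lemma A.2 with $h=h_s$. Then $w_1\le\delta_n$ eventually, and $\mathrm P_n[t_1\le\delta_n]\to1$. The lemma gives $\|t-w\|=o_{\mathrm P}(1)$. With (F3), this yields
$$\sum_kt_k\varphi_r(Y_k)=\sum_kw_k\mathrm E[\varphi_r(Y_k)\mid\mathcal R]+o_{\mathrm P}(1)$$
under $\mathrm P_n$, and hence under $\tilde{\mathrm P}_n$, as $\pi_0>0$. Therefore $\Delta_n=\underline\Delta_n+o_{\mathrm P}(1)$ under $\tilde{\mathrm P}_n$.

*Step 4: the envelopes.* A similar test has size $\alpha$ under $\tilde{\mathrm P}_n$. By Step 2, its power against $\tilde{\mathrm Q}_n$ is at most $\Phi(\sqrt v-z_\alpha)+o(1)$. Hence
$$\limsup\beta_n^*\le1-\pi_0+\pi_0\Phi(\sqrt v-z_\alpha).$$
Conversely, take the test of size $\alpha-\varepsilon$ that rejects for large $\underline\Delta_n$, and also reject on the event $C_n$ of Lemma A.3. This signed-rank test has size at most $\alpha$. By (B.1), Lemma A.3 and Le Cam's third lemma, its power is at least
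$$1-\pi_0-\varepsilon+\pi_0\Phi(\sqrt v-z_{\alpha-\varepsilon})-o(1).$$
Letting $\varepsilon\to0$ proves (3.1). If all sources are of type (N), then $\pi_0=1$. In that case $\mathrm P_n-\tilde{\mathrm P}_n\to0$ in total variation, and the upper bound also applies to $\beta_n$.

*Step 5: the case $\lambda_n\to\infty$.* We have $\mathcal I_r\mathrm EZ_r^2\ge1$, with equality only for a Gaussian source. As at most one source is Gaussian, $\liminf\mathcal I_r\mathcal I_s\sigma_{nr}^2\sigma_{ns}^2>1$ for $r\ne s$. Hence, for small $H$ and some $c_0\in(0,1)$, we have $v_n\ge c_0n\sum_sh_s^2\sigma_{ns}^2$, and so
$$v_n-\log\pi_n\ge c_0\lambda_n. \tag{B.3}$$
The expression (3.1) thus tends to one.

Fix $c>0$ and keep only the first $n':=\lceil cn/\lambda_n\rceil$ observations. Their signed ranks are $\mathcal R$-measurable. Since $H\to0$, we have $n'\to\infty$, and the value of $\lambda$ for this subsample tends to $c$. By Step 4 and (B.3), $\liminf\underline\beta_n$ is arbitrarily close to one when $c$ is large. All three envelopes therefore tend to one. ∎

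### B.3. Proofs of Theorems 4.1 and 3.1

The functionals $b,b^*,\underline b$ are monotone and 1-Lipschitz in $L^1$, and the minima are attained by weak compactness. Suppose that $V=F(A,B)$, with $A$ measurable for $\mathcal O$ and $B$ for $\mathcal R$. Replacing $\phi$ by $\mathrm E[\phi\mid A,B]$ shows that the three values depend only on $F$ and the laws of $A$ and $B$. Applying Skorokhod's representation separately to $A$ and $B$ then gives the following property.

**(C)** For bounded continuous $F$, the three values are continuous under weak convergence of the laws of $A$ and $B$.

*Proof of Theorem 4.1(i).* Under $\mathrm P_n$, realize $Y_1,\dots,Y_n$ as the first terms of a fixed sequence, and $t_k$ as $q_n(n\xi_k/\xi_{n+1})$. Then $t_k\to T_k$ almost surely for each $k$. If $K_n\to\infty$ slowly enough, (4.1) and the monotonicity of $q_n$ give
$$\prod_{k\le K_n}\frac{g_r(Y_k-t_k)}{g_r(Y_k)}\ \xrightarrow{\mathrm P}\ \prod_{k\ge1}\frac{g_r(Y_k-T_k)}{g_r(Y_k)},\qquad \sum_{k>K_n}w_k^2\to\sigma^2 .$$
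Since $u\min(q_n^2(u),1)\le\lambda_n$, both $t_{K_n}$ and $w_{K_n}$ tend to zero. Lemma A.2, with $\delta$ arbitrarily small, then gives $\sum_{k>K_n}(t_k-w_k)^2=o_{\mathrm P}(1)$. By (F2) and (F3),
$$\Lambda_n=e^{D_n-\sigma^2\mathcal I_r/2}\prod_{k\ge1}\frac{g_r(Y_k-T_k)}{g_r(Y_k)}+o_{\mathrm P}(1), \tag{B.4}$$
where
$$D_n:=\sum_{k>K_n}w_k\mathrm E[\varphi_r(Y_k)\mid\mathcal R]=\sum_{k>K_n}w_k\varphi_r(Y_k)+o_{\mathrm P}(1).$$
The variable $D_n$ is asymptotically $\mathcal N(0,\sigma^2\mathcal I_r)$ and asymptotically independent of $T$ and $(Y_k)_{k\ge1}$.

Let $\kappa$ be continuous, with $1_{[0,M]}\le\kappa\le1_{[0,2M]}$. By (B.4), $\Lambda_n\kappa(t_1)$ converges in law to $\Lambda\kappa(T_1)$. Its mean $\mathrm E\kappa(t_1)$ converges to the mean $\mathrm E\kappa(T_1)$ of the limit, so it is uniformly integrable.

Let $\underline Y_k:=\operatorname{sign}(Y_k)\bar G_r^{-1}(1-R_k/(n+1))$, where $R_k$ is the rank of $|Y_k|$. Then $\underline Y_k$ is $\mathcal R$-measurable and $\underline Y_k-Y_k=o_{\mathrm P}(1)$. For large fixed $c$ and $K$, and then large $n$, the variable $\Lambda_n\kappa(t_1)$ is thus arbitrarily close in $L^1$ to
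$$\kappa(t_1)\min\Big(c,\ e^{D_n-\sigma^2\mathcal I_r/2}\prod_{k\le K}\frac{g_r(\underline Y_k-t_k)}{g_r(\underline Y_k)}\Big).$$
The analogous approximation holds for $\Lambda\kappa(T_1)$. By (C), the three values at $\Lambda_n\kappa(t_1)$ converge to those at $\Lambda\kappa(T_1)$.

It remains to remove $\kappa$. As $M\to\infty$, $\Lambda\kappa(T_1)\to\Lambda$ in $L^1$. For finite $n$, take $M$ and $C_n$ from Lemma A.3, with $\varepsilon<\alpha$. If $\phi$ satisfies one of the three constraints, so does $\phi':=\max((1-\varepsilon/\alpha)\phi,1_{C_n})$, and
$$\mathrm E[(1-\phi')\Lambda_n]\le\mathrm E[(1-\phi)\Lambda_n\kappa(t_1)]+\varepsilon/\alpha+\varepsilon .$$
Together with monotonicity, this proves (i). ∎

*Proof of Theorem 4.1(ii).* On some interval, $q$ stays in a compact set $J\subset(0,\infty)$. Suppose that $\underline b(\Lambda)=b^*(\Lambda)$. Then a single test $\phi(Y)$ is most powerful for almost every value of $T$ with $T_1<\infty$.

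For each $M$, the event $\{T_1,\dots,T_M\in J\}$ has positive probability. Choose in it a value of $T$ for which $\phi$ is most powerful, and let $\ell_M(Y)$ be the corresponding $\log\Lambda$. By the Neyman–Pearson lemma, there is a finite $c_M$ such that
$$1\{\ell_M>c_M\}\le\phi\le1\{\ell_M\ge c_M\}\quad\text{a.s.}$$
Fix $K$, and obtain $Y'$ from $Y$ by resampling $Y_0,\dots,Y_K$. For all $A>0$ and $M\ge K$,
$$\mathrm P[\phi(Y)\ne\phi(Y')]\le\mathrm P[|\ell_M(Y)-\ell_M(Y')|>A]+\mathrm P[|\ell_M(Y)-c_M|\le A].$$
The first term on the right tends to zero as $A\to\infty$, uniformly in $M$.

For the second term, note that the laws of $\log(g_r(Y_1-x)/g_r(Y_1))$, $x\in J$, form a compact family. None is degenerate, since a density cannot be periodic. So, for some $\eta>0$, each gives mass at most $1-\eta$ to every interval of length $\eta$. By the Kolmogorov–Rogozin inequality [14], a sum of $M$ independent variables with this property gives mass $O(M^{-1/2})$ to intervals of fixed length, uniformly in their position. The other summands of $\ell_M$ are independent of these, so the second term tends to zero as $M\to\infty$.

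Hence $\phi(Y)=\phi(Y')$ almost surely, for every $K$. By Kolmogorov's zero–one law, $\phi$ is constant. But a constant test is not most powerful between two distinct laws, a contradiction. ∎

*Proof of Theorem 4.1(iii).* Suppose that $b(\Lambda)=b^*(\Lambda)$. Then some test with $\mathrm E[\phi\mid T]=\alpha$ is most powerful unconditionally. Thus $1\{\Lambda>c\}\le\phi\le1\{\Lambda\ge c\}$ for a constant $c\ge0$. Since $\Lambda>0$ on the nonnull event $\{T_1<\infty\}$ and $\alpha<1$, we must have $c>0$.

Choose $x>0$ such that $q\ge x$ near the origin, and put $\rho:=\sup_{y\ge x}\int\sqrt{g_r\,g_r(\cdot-y)}<1$. For each $M$, the event $\{T_M\ge x\}$ has positive probability, and on it
$$\alpha\le\mathrm P[\Lambda\ge c\mid T]\le c^{-1/2}\mathrm E[\sqrt\Lambda\mid T]\le c^{-1/2}\rho^M.$$
This is impossible for large $M$. ∎

*Proof of Theorem 3.1.* Sufficiency follows from Theorem 3.2.

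If source $s$ is of neither type, Lemma A.1 gives $c>0$ and $x_j\to\infty$ with $\bar G_s(x_j)-\bar G_s(2x_j)\ge c\,m_s(x_j)$. We may assume that the sample sizes $n_j:=\lceil1/m_s(x_j)\rceil$ increase. At these sizes, take elementary alternatives in column $s$ with $h=1/x_j$, and take $H=0$ otherwise. Then $\lambda_{n_j}\to1$, and $1\le q_{n_j}\le2$ on a subinterval of $(0,2]$ of length at least $c$. Along a further subsequence, (4.1) holds with $1\le q\le2$ on an interval. By Theorem 4.1(i)–(ii), $\beta_n^*-\underline\beta_n$ has a positive limit along it.

If source $s$ is not of type (N), choose instead $x_j\to\infty$ with $\bar G_s(x_j)\ge c\,m_s(x_j)$. The same construction gives $q\ge1$ on $(0,c)$, and Theorem 4.1(iii) applies. ∎

### B.4. Proofs of Theorem 4.2 and Proposition 4.1

*Proof of Theorem 4.2(i).* We hide a few informative shifts among many uninformative ones. Take $N$ large and put $\theta:=N^{-2/3}$. Divide $(0,N)$ into $J$ equal intervals. On the $j$th, let $q=J-j+3/2$ on the first fraction $\theta$ and $q=J-j+1$ on the rest. Let $q=0$ beyond $N$, and $\sigma=0$. Choose
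$$g_r(y)\propto e^{-y^2/(2A^2)}\omega(y),\qquad \omega(y):=1+\tfrac12\cos2\pi y.$$

As $A\to\infty$, $Y_k/A^2\to0$ in probability, and $Y_k$ modulo one converges in law to a variable $U_k$ with density $\omega$. By Skorokhod's representation and Scheffé's lemma, the three values at $\Lambda$ converge to those at
$$\Lambda':=\prod_{k:\,T_k\notin\mathbb Z}\frac{\omega(U_k-1/2)}{\omega(U_k)}.$$

Next let $J\to\infty$. The random set $\{k:T_k\notin\mathbb Z\}$ converges in total variation to the set obtained by keeping each element of $\{1,\dots,\nu\}$ independently with probability $\theta$, where $\nu$ is Poisson with mean $N$. Consider this limit law. Since $\int_0^1(\omega(u-1/2)-\omega(u))^2/\omega(u)\,du\le1$,
$$\mathrm E\big[(\mathrm E[\Lambda'\mid U])^2\big]\le\mathrm E(1+\theta^2)^\nu=e^{N\theta^2}\to1\qquad(N\to\infty).$$
Hence $\underline b(\Lambda')\to1-\alpha$. On the other hand, the size of the set is Poisson with mean $N\theta\to\infty$. A test that knows the set has a growing number of i.i.d. informative observations, so $b^*(\Lambda')\to0$. Choosing $N$, then $J$, then $A$ large gives $b^*(\Lambda)<\varepsilon$ and $\underline b(\Lambda)>1-\alpha-\varepsilon$.

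It remains to realize this $q$. Let $U$ be uniform on $(0,N)$, and let $\zeta$ be an independent standard normal variable. For each $j\ge j_0$, let $g_s$ give weight $N/j!$ to the symmetrized law of $j!\,(q(U)+\zeta/j)$. Put the remaining weight, which is positive for large $j_0$, on the standard normal law. Both information integrals are convex in the density and are $O(j^2)$ for the $j$th component. They are therefore finite for $g_s$.

At $n=j!$, take $h=1/j!$. The components other than the $j$th contribute
$$O\Big(\sum_{i<j}i!/j!+\sum_{i>j}j!/i!\Big)=o(1)$$
to $\lambda_n$. Hence (4.1) holds with the chosen $q$ and $\sigma=0$. Take any other sources to be logistic, and apply Theorem 4.1(i). ∎

*Proof of Theorem 4.2(ii).* By Proposition 2.1 and a subsequence argument, we may assume (4.1). At sample size $\lfloor cn\rfloor$, the limit experiment has shifts $T^c_k=q(\xi_k/c)$ and parameter $\sqrt c\,\sigma$.

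Let $T'$ be an independent copy of $T$. Let $\phi_{T'}(Y)$ be the Neyman–Pearson test for $(\sigma,T')$, with constant randomization on the boundary. By log-concavity, it is nondecreasing in each coordinate of $Y$. Its type II error at $(\sqrt c\,\sigma,T^c)$ is therefore at most $1-\alpha$. When $T^c\ge T'$ entrywise, this error is also at most its error at $(\sigma,T')$.

The inequality $T^c\ge T'$ holds if a Poisson process of rate $c$ never falls behind an independent one of rate one. By the gambler's ruin formula, this has probability $1-1/c$. Averaging $\phi_{T'}$ over $T'$ thus gives a test based on $Y$ alone, with type II error at most $b^*(\Lambda)+(1-\alpha)/c$. ∎

*Proof of Proposition 4.1.* We may take $g_r$ standard normal. Write $T=\tau\Theta$, with $\Theta_k:=\xi_k^{-1/\gamma}$. The variable $\|\Theta\|^2$ is positive stable, with Laplace transform $x\mapsto\exp(-\Gamma(1-\gamma/2)x^{\gamma/2})$. Hence
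$$\mathrm E\|\Theta\|=\Gamma(1-\gamma/2)^{1/\gamma}\,\Gamma(1-1/\gamma)/\sqrt\pi<\infty.$$
Since $\beta^*(\tau)=\mathrm E\,\Phi(\tau\|\Theta\|-z_\alpha)$, we get $\beta^{*\prime}(0)=\Phi'(z_\alpha)\mathrm E\|\Theta\|$.

Given $\Theta$, the $L^1$ norm of $(\Lambda-1)/\tau-\sum_k\Theta_kY_k$ is at most $2\|\Theta\|$ and tends to zero with $\tau$. By dominated convergence,
$$\mathrm E[\Lambda\mid Y]=1+\tau\sum_k(\mathrm E\Theta_k)Y_k+o_{L^1}(\tau).$$
Thus $\underline\beta'(0)=\Phi'(z_\alpha)\|\mathrm E\Theta\|$. Gauss's hypergeometric summation formula gives
$$\|\mathrm E\Theta\|^2=\sum_{k\ge1}\frac{\Gamma(k-1/\gamma)^2}{\Gamma(k)^2}=\frac{\Gamma(1-1/\gamma)^2\,\Gamma(2/\gamma-1)}{\Gamma(1/\gamma)^2},$$
and the result follows. ∎

### B.5. Proof of Theorem 4.3

Similarity holds by construction. We may assume (4.1). Since $t_1=O_{\mathrm P}(1)$, we have $T_1<\infty$ almost surely. Hence $\mathrm E\Lambda=1$, and $\Lambda_n$ is uniformly integrable. Also $\|t\|=O_{\mathrm P}(1)$. We show that, under $\mathrm P_n$,
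$$W_n-\frac{\mathcal I_r}2\sum_{k>\log n}t_k^2=\log\Lambda_n+o_{\mathrm P}(1). \tag{B.5}$$

Condition on $t$, with $\|t\|\le M$. For each parity of $k$, condition also on the other half of the sample. The sum of the terms $t_k(\hat a_k-\varphi_r(Y_k))$ is then centered, with variance $o_{\mathrm P}(1)$. Together with (F2), this handles the indices $k>\log n$.

As $g_r'\in L^2$, the density $g_r$ is Hölder continuous of order $1/2$. The uniform $O_{\mathrm P}(n^{-1/2})$ bound for empirical distribution functions then gives $\|\hat g-g_r\|_\infty=O_{\mathrm P}(n^{-1/6})$. Replacing $\hat g$ by $g_r$ thus changes $W_n$ by $o_{\mathrm P}(1)$.

It remains to remove $\epsilon=\epsilon_n$. Write $\psi_\epsilon:=\sqrt{g_r+\epsilon}$, $\psi:=\psi_0$ and $\nabla_xf:=f(\cdot-x)-f$. Put $d_{k\epsilon}:=(\nabla_{t_k}\psi_\epsilon/\psi_\epsilon)(Y_k)$. Since $g_r$ is even,
$$\mathrm Ed_{k\epsilon}=-\tfrac12\int\nabla_{t_k}(\psi^2/\psi_\epsilon)\,\nabla_{t_k}\psi_\epsilon,\qquad \mathrm E(d_{k\epsilon}-d_{k0})^2=\big\|(\psi/\psi_\epsilon)\nabla_{t_k}\psi_\epsilon-\nabla_{t_k}\psi\big\|_2^2 .$$
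As $\epsilon\to0$, the derivatives of $\psi_\epsilon$ and $\psi^2/\psi_\epsilon$ converge to $\psi'$ in $L^2$. Moreover $\|\nabla_xf\|_2\le x\|f'\|_2$, and the family $\{\nabla_x\psi/x:0<x\le M\}$ is relatively compact in $L^2$. Hence the mean and second moment of $d_{k\epsilon}-d_{k0}$ are $o(1)\,t_k^2$, uniformly in $k$. Summing over $k\le\log n$ gives
$$\sum(d_{k\epsilon}-d_{k0})=o_{\mathrm P}(1),\qquad\sum(d_{k\epsilon}-d_{k0})^2=o_{\mathrm P}(1),\qquad\sum d_{k0}^2=O_{\mathrm P}(1).$$

For $\eta<1/2$, we have
$$\sum\mathrm P[1+d_{k0}<\eta]\le4\sum\mathrm E[d_{k0}^2;\,1+d_{k0}<\eta].$$
By the same compactness and the positivity of $g_r$, this tends to zero with $\eta$, uniformly in $n$. Thus $\min_k(1+d_{k0})$ is bounded away from zero in probability. A Taylor expansion and the Cauchy–Schwarz inequality now give
$$\sum\big[\log(1+d_{k\epsilon})-\log(1+d_{k0})\big]=o_{\mathrm P}(1),$$
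which proves (B.5).

Let $V_n$ be the exponential of the left-hand side of (B.5). The term subtracted from $W_n$ is $\mathcal O$-measurable, so $\hat\phi_n$ attains $b^*(V_n\wedge c)$ for every constant $c$. Its type II error is therefore at most
$$b^*(\Lambda_n)+2\,\mathrm E|V_n\wedge c-\Lambda_n|.$$
By (B.5) and uniform integrability, the last term vanishes as $n\to\infty$ and then $c\to\infty$. ∎
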